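# Optimal Sparsity of High-order Regularization on Data Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

High-order regularizers remove the degeneracy of the graph Laplacian, and sparse regularizers keep large problems affordable. We determine how far these two properties can be combined. On a random sample from an $m$-dimensional manifold, a quadratic regularizer of Sobolev order $s$ needs $(1+o(1))s^m/m!$ points per term, or nonzero entries in a typical row, as $s\to\infty$. The lower bound allows any choice of neighbors and weights. A sum of local Gaussian kernel norms on estimated tangent planes attains it. We also show that the logarithm of the optimal sparsity is comparable to $m\log(1+s/m)$, uniformly over all dimensions and all orders $s>m/2$. The main step is an asymptotically sharp bound on how close any $k$ points of a random sample can come to a linear dependence.

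## 1. Introduction

The graph Laplacian penalizes first derivatives. In dimension two and higher this does not control point values, and semi-supervised learning with few labels returns nearly constant functions with spikes at the labels [15]. Powers of the graph Laplacian provide higher order [21], but they fill in the regularization matrix.

Kim, Tompkin, Pfister, and Theobalt [13] sought a regularizer that has high order and is also sparse. They start from an energy containing derivatives of every order, and replace it by a sum of Gaussian reproducing kernel Hilbert space (RKHS) norms. Each norm involves $k$ neighboring points, projected onto an estimated tangent plane. They leave the limit analysis and error bounds open. Their proposal raises a more general question: *how much order can any regularizer obtain from $k$ points at a time?*

We show that on random data the answer is asymptotically $(m!\,k)^{1/m}$. In particular, no regularizer of bounded sparsity has infinite order. Local Gaussian norms attain the optimum when their point sets are suitably chosen and their bandwidth is held fixed. The resulting regularizer needs only rough tangent planes, whatever its order, and it satisfies an error bound that is uniform in the number of unlabeled points.

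The main text gives the statements and the short arguments connecting them. The supplemental material contains the remaining proofs.

## 2. Problem statement

Let $M\subset\mathbb R^n$ be a compact smooth $m$-dimensional submanifold without boundary. Let $X_1,X_2,\dots$ be independent samples from a density on $M$ that is bounded above and away from zero, and write $\mathcal X=\{X_1,\dots,X_u\}$.

A *regularizer* is a sequence of positive semidefinite forms
$$\mathcal R_u(\mathbf f)=\mathbf f^\top G_u\mathbf f,\qquad \mathbf f\in\mathbb R^{\mathcal X}.$$
It may depend in any way on the sample and on $M$. We often omit the index $u$.

**Definition 1.** For $s>m/2$, let $\|\mathbf f\|_s=\min\{\|F\|_{H^s(M)}:F|_{\mathcal X}=\mathbf f\}$. A regularizer has *order $s$* if
$$\sup_u\mathcal R_u(F|_{\mathcal X})<\infty\quad\text{for every }F\in C^\infty(M),\tag{1}$$
and there is a constant $C$ such that, for all large $u$ and all $\mathbf f$,
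$$\|\mathbf f\|_s^2\le C\left(\mathcal R_u(\mathbf f)+|\mathbf f|^2/u\right).\tag{2}$$

Eq. 1 fixes the normalization: smooth functions have bounded energy. Eq. 2 says that bounded energy enforces $s$ derivatives. The range $s>m/2$ is the one in which Sobolev embedding excludes spikes.

**Definition 2.** A regularizer is *$k$-sparse* if at least one of the following holds:

- **(S1)** Each $G_u$ is a sum of positive semidefinite matrices, each supported on at most $k$ points. The number of terms is unrestricted.
- **(S2)** A fixed positive fraction of the rows of each $G_u$ have at most $k$ nonzero entries.

Condition (S1) covers graph Laplacians, the Hessian energy [12], and the regularizer of [13] with any bandwidth rule. Condition (S2) covers all matrices with at most $ku$ nonzero entries. Let $k^*(s)$ be the least $k$ for which a $k$-sparse regularizer of order $s$ exists.

Consistency results for iterated graph Laplacians and their hypergraph variants [8, 18, 19] use neighborhoods whose size diverges with $u$, so they do not bound $k^*$. A natural guess for $k^*(s)$ is the number of monomials of degree below $s$. Indeed, when a stencil of *fixed shape* is scaled down, its accuracy is limited by its degree of polynomial exactness [3].

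This does not give a lower bound for our problem. On a periodic grid, summing the squared $s$-th differences along the axes gives order $s$ with only $s+1$ points per term, as the discrete Fourier transform shows. A random sample has no exact alignments of this kind. However, it offers about $u^k$ candidate stencils, some of which are nearly degenerate, and a regularizer may select them. Selecting points other than nearest neighbors is known to help in Gaussian process approximation [11].

Deterministic estimates for clustered Vandermonde matrices [7, 14] depend on the geometry of the clusters. Estimates based only on separation must allow collinear points, and hence an exponent linear in $k$. Our result shows that on random data the polynomial count is nevertheless asymptotically correct.

**Theorem 1.** *Almost surely, the following hold.*

*(a) For fixed $m$ and $s\to\infty$,*
$$k^*(s)=\Big(1+O_m\big(s^{-m/(m+2)^2}\big)\Big)\frac{s^m}{m!}.$$

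*(b) There is an absolute constant $C$ such that, for every $m\ge1$ and $s>m/2$,*
$$C^{-1}m\log(1+s/m)\le\log k^*(s)\le C\,m\log(1+s/m).$$
*Moreover, $k^*(s)\ge 2^{m/5}/m$.*

*The upper bounds are attained by sums of local Gaussian RKHS norms that satisfy both (S1) and (S2).*

## 3. Order and sparsity

We first reduce the lower bounds to a question about points in the cube $Q=[0,1]^m$.

Consider $u$ independent, identically distributed points. Each either falls in $Q$, where its law has a bounded density, or is discarded. Let $\mathcal Z$ be the retained set. *With high probability* (w.h.p.) means with failure probability $O(u^{-c})$ for some $c>0$. From now on, $C$ may depend on the distribution and on fixed parameters such as $k$, but not on $u$ or on the selected points. The constant $C_m$ depends only on $m$.

Let $\mathcal P_N$ be the real polynomials of degree at most $N$, with the Euclidean norm of their coefficients. For $\mu=\sum_z a_z\delta_z$, put
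$$|\mu|_\infty=\max_z|a_z|,\qquad \|\mu\|_N=\sup\{|\mu(P)|:P\in\mathcal P_N,\ \|P\|\le1\}.$$

**Definition 3.** Let $\alpha(k)$ be the infimum of all $a\ge0$ for which there is a degree $N$ such that, for every distribution as above, w.h.p.
$$\|\mu\|_N\ge u^{-a}|\mu|_\infty\quad\text{for all $\mu$ supported on at most $k$ points of }\mathcal Z.\tag{3}$$

The points of $\mathcal Z$ are $u^{-3/m}$-separated w.h.p. Products of linear factors therefore give $\alpha(k)\le3(k-1)/m$. In particular, $\alpha(1)=0$.

**Proposition 1.** *Almost surely, every $k$-sparse regularizer of order $s$ satisfies $s\le m\,\alpha(k)$.*

The proof is in Sec. B. Write $\beta(k)=(m!\,k)^{1/m}/m$.

**Theorem 2.** *For all $k\ge1$,*
$$\alpha(k)\le\big(1+C_mk^{-1/(m+2)^2}\big)\beta(k).$$

Together, these two statements give the lower bound in Theorem 1(a).

**Predicting sample points.** Fix a large $k$ and set
$$\beta=\beta(k),\qquad \epsilon=k^{-1/(m+2)^2}<\tfrac14,\qquad N=\lceil m\beta/\epsilon\rceil.$$
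For $T\subset Q$ with $|T|\le k$, define
$$e_T(x)=\sup\{|P(x)|:P\in\mathcal P_N,\ \|P\|\le1,\ P|_T=0\}.$$
This is the worst-case error of the best linear prediction of $P(x)$ from $P|_T$.

**Proposition 2.** *There is an integer $J\le C_m\epsilon^mk$ such that the following holds w.h.p. For every $T\subset\mathcal Z$ with $|T|\le k$, fewer than $J$ points $z\in\mathcal Z\setminus T$ satisfy*
$$e_T(z)\le u^{-(1+4\epsilon)\beta}.\tag{4}$$

The proof is in Sec. C. An inequality of de Fernex, Ein, and Mustață [4] implies that the set defined by Eq. 4 has volume at most $u^{-1-\epsilon}$. A union bound over $T$ would then allow about $k/\epsilon$ points, which is too many. We use Demailly's approximation method [5] to cover most of this set by a sublevel set of a polynomial of low degree. There are far fewer such sets to consider.

**From one dependence to many predictions.** One accurate stencil forces many points to satisfy Eq. 4.

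First, it must have many large weights. For any $J$, take $a>\alpha(J)$ with a corresponding degree $N_1$, and assume Eq. 3 for $J$ points. Suppose $\mu$ has at most $k$ atoms, $|\mu|_\infty=1$, and $\|\mu\|_{N_1}\le u^{-a}/2$. Then $\mu$ has more than $J$ atoms. Let $U$ consist of the $J$ atoms with largest absolute weights. Since
$$u^{-a}\le\|\mu|_U\|_{N_1}\le u^{-a}/2+C\min_{z\in U}|a_z|,$$
we obtain
$$|a_z|\ge u^{-a}/C\qquad(z\in U).\tag{5}$$

*Proof of Theorem 2.* Take $J$ from Proposition 2, take $a,N_1$ as above, and let $a'>(1+4\epsilon)\beta+2a$. Suppose that $\mu$ has at most $k$ atoms, $|\mu|_\infty=1$, and $\|\mu\|_{N+N_1}<u^{-a'}$. Choose $U$ as in Eq. 5 and put $T=\operatorname{supp}\mu\setminus U$.

If $P\in\mathcal P_N$ vanishes on $T$ and $\|P\|\le1$, then $P\mu$ is supported on $U$. Hence
$$|P\mu|_\infty\le u^a\|P\mu\|_{N_1}\le Cu^{a-a'}.$$
By Eq. 5, $e_T(z)\le Cu^{2a-a'}$ at all $J$ points of $U$. For large $u$ this contradicts Proposition 2. Therefore
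$$\alpha(k)\le(1+4\epsilon)\beta(k)+2\alpha(J),\qquad \beta(J)\le C_m\epsilon\,\beta(k).\tag{6}$$

For $k$ beyond a threshold depending on $m$, we have $\beta(J)\le\beta(k)/4$. Choose $A\ge4$ so that $\alpha(k)\le A\beta(k)$ below this threshold. By Eq. 6 and induction, the same inequality holds for all $k$. Substituting it for $\alpha(J)$ in Eq. 6 proves the theorem. ∎

## 4. Local Gaussian regularization

We now construct the matching regularizer. As in [13], its terms use the kernel
$$K(y,y')=\exp(-|y-y'|^2/\sigma^2)$$
in tangent coordinates. We keep $\sigma>0$ fixed while the point sets shrink. This is the flat limit, in which kernel interpolation behaves like polynomial interpolation [1].

Let $s>m/2$ be an integer, and put
$$d=s+\lceil17\sqrt s\rceil+2m,\qquad D=\binom{m+d}{m},\qquad \rho=u^{-1/m}\log^2u.$$
Fix a set $\Upsilon$ of $D$ points in the ball $B(0,1/2)\subset\mathbb R^m$ on which interpolation by $\mathcal P_d$ is uniquely solvable.

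**Centers and coordinates.** Choose a maximal $\rho$-separated set of *centers* in $\mathcal X$. Write $c'\sim c$ if $|c-c'|\le6\rho$, and let $c(X)$ be a center nearest to $X$.

At each center $c$, take an $m$-plane through $c$ within angle $1/10$ of the tangent plane. Principal component analysis of the sample in $B(c,\rho)$ supplies one for large $u$, because tangential variances have order $\rho^2$ and normal displacements are $O(\rho^2)$. Let $\pi_c$ be orthogonal projection onto this plane, with $\pi_c(c)=0$.

**Anchors.** For each $v\in\Upsilon$, select a sample point in $B(c,\rho)$ whose projection is closest to $\rho v$. These $D$ *anchors* form the set $Y_c$.

**Energy.** For a sample point $X$ within $7\rho$ of $c$, let $S=Y_c\cup\{X\}$ and let $\mathbf K$ be the kernel matrix of $\pi_c(S)$. Put $\mathcal E(c,X)=\mathbf f_S^\top\mathbf K^{-1}\mathbf f_S$. The regularizer is
$$\mathcal R(\mathbf f)=\rho^m\sum_c\sum_{c'\sim c}\sum_{X\in Y_{c'}}\mathcal E(c,X)+\frac1u\sum_{X\in\mathcal X}\mathcal E(c(X),X).\tag{7}$$
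The first sum couples neighboring sets of anchors. The second attaches every data point to one such set.

**Proposition 3.** *Almost surely, for all large $u$, the regularizer in Eq. 7 satisfies*
$$\mathcal R(F|_{\mathcal X})\le C\|F\|_{C^{d+1}(M)}^2,\qquad \|\mathbf f\|_s^2\le C\,\mathcal R(\mathbf f).$$
*It has $u+o(u)$ terms, each on at most $D+1$ points. All but $o(u)$ rows of its matrix have at most $D+1$ nonzero entries, and the total number of nonzero entries is at most $(2D+1)u+o(u)$.*

The proof is in Sec. D. For fixed $m$, we have $D=(1+O_m(s^{-1/2}))s^m/m!$. Also, $d/s$ is bounded by an absolute constant, and $\log D\le m+m\log(1+d/m)$. Rounding a non-integer order upward gives both upper bounds in Theorem 1.

**Error bound.** Suppose the labels are values of a smooth function $F$ on a subset of $\mathcal X$ that is $h$-dense in $M$. Let $\hat{\mathbf f}$ minimize Eq. 7 subject to matching the labels. Then $\mathcal R(\hat{\mathbf f})\le\mathcal R(F|_{\mathcal X})$, so $\hat{\mathbf f}$ has an extension of bounded $H^s$ norm. The standard estimate in Eq. 9 gives, for every $0<s'<s-m/2$,
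$$\max_{X\in\mathcal X}|\hat{\mathbf f}(X)-F(X)|\le Ch^{s'}\|F\|_{C^{d+1}},$$
with $C$ independent of $u$.

## 5. High-dimensional manifolds

Theorem 2 is informative only when $k$ is very large in terms of $m$. For a bound uniform in $m$, we reveal the coordinates of the sample one at a time. Each new coordinate allows us to square a determinant associated with a stencil, and the number of points limits how often this can happen.

**Proposition 4.** *Write $m=m_0+m_1$, and take integers $q\ge1$, $1\le J\le q^{m_0}$, and $1\le r<m_1$. Put $g=\alpha(J)+q-1$. For $\tau_0>g$, define*
$$\tau_j=(\tau_0+2)\frac{m_1}{m_1-j}-2\qquad(0\le j\le r).$$
*If $k<2^rJ(\tau_0-g)/\tau_r$, then $\alpha(k)\le\tau_{r-1}$.*

The proof is in Sec. E.

*Proof of the lower bounds in Theorem 1(b).* Proposition 1 gives $\alpha(k^*)\ge s/m>1/2$, so $k^*\ge2$.

For $m\ge5$, take $m_0=0$, $q=J=1$, $\tau_0=2/m$, and $r=\lfloor m/5\rfloor$. Then $\tau_j=2(j+1)/(m-j)$ and $\tau_{r-1}<1/2$. Thus
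$$k^*\ge\frac{2^r(m-r)}{m(r+1)}\ge\frac{2^{m/5}}m.$$
For $m<5$ the last bound follows from $k^*\ge2$. Together with $k^*\ge2$, it settles the range $s\le12m$.

For $m\ge28$, take $m_0=\lfloor m/2\rfloor$, $r=\lfloor m_1/2\rfloor$, and $\tau_0=2(g+1)$. Then $\tau_r\le6(g+1)$, and Proposition 4 gives
$$\alpha(2^{r-3}J)\le6(\alpha(J)+q).$$
Apply this with $J=2^{(r-3)i}$ and $q=2^i$. Induction gives $\alpha(2^{(r-3)i})\le12^i$. Since $r-3\ge m/8$, the inequality $s/m>12^i$ forces $k^*>2^{im/8}$. This settles $s>12m$.

The finitely many dimensions $m<28$ are covered by Theorem 2 and $k^*\ge2$. ∎

## 6. Discussion

Theorem 2 also limits the choice of conditioning sets for Gaussian processes. The Gaussian RKHS contains $P(x)\exp(-|x|^2/\sigma^2)$ for every polynomial $P$. Consequently, on a random design in $Q$, the variance at a sample point given *any* $k-1$ others is at least $u^{-2\alpha(k)-o(1)}$. For large $k$, this exponent asymptotically matches local polynomial interpolation.

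Our results fix $m$ and $k$ before letting $u\to\infty$. The proofs do not give practical sample sizes, and we report no experiments. The construction in Sec. 4 differs from that of [13] in its point sets and bandwidth. The lower bounds apply to both, but Proposition 3 applies only to the former.

Two constants remain undetermined. We do not find the exact exponential rate when $s$ is proportional to $m$. We also determine the optimal *total* number of nonzero entries only within a factor $2+o(1)$, because the few rows belonging to anchors can be long. Finally, the lower bounds concern quadratic forms in the sample values. They do not limit methods that use auxiliary variables or apply a dense matrix as a product of sparse factors.

## 7. Conclusion

On random data in dimension $m$, the highest order available at sparsity $k$ is asymptotically $(m!\,k)^{1/m}$. No selection of points or weights improves the leading constant. Local Gaussian norms on first-order approximations of the manifold attain it.

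---

# Supplemental material

## A. Standard facts

We write $|E|$ for Lebesgue measure when $E$ is a region, and for cardinality when it is a finite set.

**Sampling.** Union bounds and the Borel–Cantelli lemma give the following, almost surely for all large $u$. The set $\mathcal X$ is $u^{-4/m}$-separated. It is also $C(\log u/u)^{1/m}$-dense in $M$, even after any one point is removed.

**Interpolation.** Let $\Upsilon$ be a set on which interpolation by $\mathcal P_d$ is uniquely solvable, as in Sec. 4. If $Y/\rho$ is sufficiently close to $\Upsilon$, the Lagrange polynomials of $Y$ have bounded coefficients in the variable $y/\rho$. Subtracting a Taylor polynomial shows that, on $B(0,10\rho)$,
$$|\nabla^jg|\le C\rho^{-j}\Big(\max_Y|g|+\rho^{d+1}\sup|\nabla^{d+1}g|\Big),\qquad 0\le j\le d+1.\tag{8}$$
The same argument with a Hölder remainder, together with Sobolev embedding, gives the usual estimate for functions with scattered zeros (cf. [16]). If $F$ vanishes on an $h$-dense subset of $M$, then
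$$\|F\|_\infty\le Ch^{s'}\|F\|_{H^s}\qquad(0<s'<s-m/2).\tag{9}$$

**Results used in Sec. C.** For an ideal $\mathfrak a=(P_1,\dots,P_j)$ of holomorphic germs at a point of $\mathbb C^m$, the log canonical threshold $\operatorname{lct}(\mathfrak a)$ is the supremum of the $\lambda$ for which $(\sum_i|P_i|^2)^{-\lambda}$ is integrable near that point. The maximal ideal $\mathfrak m$ satisfies $\operatorname{lct}(\mathfrak m^j)=m/j$.

- **(T1)** [4] A proper ideal of codimension at most $k$ has threshold at least $m/(m!\,k)^{1/m}$.

- **(T2)** [6] Thresholds satisfy $\operatorname{lct}(\mathfrak a+\mathfrak b)\le\operatorname{lct}(\mathfrak a)+\operatorname{lct}(\mathfrak b)$.

- **(T3)** [6] Let plurisubharmonic functions $\varphi_j$ converge to a plurisubharmonic $\varphi$ in $L^1_{\rm loc}$. Suppose $\exp(-2\lambda'\varphi)$ is integrable near a compact set, and $0<\lambda<\lambda'$. Then $\exp(-2\lambda\varphi_j)\to\exp(-2\lambda\varphi)$ in $L^1$ near that set.

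- **(T4)** (Ohsawa–Takegoshi extension, in the form of [17].) If $\varphi$ is plurisubharmonic on $\mathbb C^m$ and $\varphi(x)>-\infty$, there is an entire function $f$ with $f(x)=1$ and
$$\int_{\mathbb C^m}\frac{|f(z)|^2\exp(-\varphi(z))}{(1+|z-x|^2)^{m+1}}\,dz\le C_m\exp(-\varphi(x)).$$

- **(T5)** (Yomdin–Gromov [2].) For each $p$, a semialgebraic set $E\subset Q$ is a union of images of $C^p$ maps from cubes $(0,1)^j$, $j\le m$, whose derivatives up to order $p$ are bounded by one. The number of maps is bounded in terms of $m$, $p$, and the number and degrees of the polynomials defining $E$.

## B. Proof of Proposition 1

Fix $a>\alpha(k)$. Choose finitely many coordinate cubes on $M$, with smooth cutoffs $\chi$ supported in their interiors, such that the sets $\{\chi=1\}$ cover $M$.

In each cube, apply Eq. 3 with an exponent strictly between $\alpha(k)$ and $a$. Borel–Cantelli applies along $u=2^j$. Since the samples are nested, the estimate then holds almost surely for all large $u$, up to a constant factor.

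Eq. 3 bounds the least singular value of polynomial evaluation on any $k$ points. List the products of cutoffs and coordinate monomials of degree at most $N$ as $F_1,\dots,F_L\in C^\infty(M)$. For large $u$, every $S\subset\mathcal X$ with $|S|\le k$ and every $X\in S$ then admit a representation of the indicator of $X$:
$$\mathbf 1_X=\sum_{j=1}^Lc_jF_j\ \text{ on }S,\qquad \sum_jc_j^2\le u^{2a}.\tag{10}$$

**Case (S1).** Apply Eq. 10 and Cauchy–Schwarz to each term of $G$ and each point in its support. Summing gives
$$\sum_XG_{XX}\le k\,u^{2a}\sum_j\mathcal R(F_j)\le Cu^{2a},$$
where the last step uses Eq. 1.

**Case (S2).** Let $A$ be the set of rows with at most $k$ nonzero entries and with $G_{XX}>0$. Apply Eq. 10 on the support of row $X\in A$. This gives $G_{XX}=\sum_jc_j(GF_j)_X$, so
$$G_{XX}\le u^{2a}\sum_j(GF_j)_X^2/G_{XX}.$$
The unit vectors $G^{1/2}\mathbf 1_X/\sqrt{G_{XX}}$, $X\in A$, have a Gram matrix with at most $k$ nonzero entries per row. Its norm is therefore at most $k$, and
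$$\sum_{X\in A}(GF)_X^2/G_{XX}\le k\,\mathcal R(F).$$
Thus $\sum_{X\in A}G_{XX}\le Cu^{2a}$.

In either case, some $X$ has $G_{XX}\le Cu^{2a-1}$. By Eq. 2, $\|\mathbf 1_X\|_s^2\le Cu^{2a-1}$. On the other hand, Eq. 9 applied to $\mathcal X\setminus\{X\}$ gives
$$\|\mathbf 1_X\|_s^2\ge C^{-1}(u/\log u)^{2s'/m}.$$
Hence $2s'/m\le2a-1$. Let $s'\uparrow s-m/2$, and let $a\downarrow\alpha(k)$ along a sequence. ∎

## C. Proof of Proposition 2

For a subspace $V\subset\mathcal P_N$ of codimension at most $k$, choose an orthonormal basis $P_i$ and put
$$e_V(z)=\Big(\sum_i|P_i(z)|^2\Big)^{1/2},\qquad z\in\mathbb C^m.$$
We have $V\ne0$, because $\dim\mathcal P_N>N^m/m!\ge k$. The function $\log e_V$ is plurisubharmonic. For $V=\{P:P|_T=0\}$, the restriction of $e_V$ to $Q$ is $e_T$. All constants in this section are uniform in $V$.

**Lemma 1.** *For every $0<\lambda'<(1-\epsilon)/\beta$ and $\delta>0$,*
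$$|\{x\in Q:e_V(x)\le\delta\}|\le C\delta^{\lambda'}.$$

*Proof.* Put $\lambda=(1-\epsilon)/\beta$. At any point of $\mathbb C^m$, let $\mathfrak a$ be the ideal generated by $V$. Polynomials of degree at most $N$ represent all germs modulo $\mathfrak m^{N+1}$. Thus $\mathfrak a+\mathfrak m^{N+1}$ has codimension at most $k$. Either $\mathfrak a$ is the unit ideal, or (T1) and (T2) give
$$\operatorname{lct}(\mathfrak a)\ge\frac1\beta-\frac m{N+1}>\lambda.$$

The subspaces $V$ form a compact set. If $V_j\to V$, then $e_{V_j}\to e_V$ locally uniformly, so their plurisubharmonic logarithms converge in $L^1_{\rm loc}$. By (T3), $\int_Be_V^{-2\lambda}$ is uniformly bounded for each fixed ball $B\subset\mathbb C^m$. Hence
$$\operatorname{vol}_{2m}\{z\in B:e_V(z)\le\delta\}\le C\delta^{2\lambda}.\tag{11}$$

We now pass to real volume. Let $E=\{x\in Q:e_V(x)\le\delta\}$. We may assume that $|E|>0$ and $\delta$ is small. Apply (T5) with a large integer $p$. By the area formula, one of the maps $\phi:(0,1)^m\to E$ has a point $y_0$ with
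$$|\det D\phi(y_0)|\ge|E|/C.$$

Let $\psi$ be the Taylor polynomial of $\phi$ at $y_0$ of degree $p-1$, and put $r=\delta^{1/p}$. On a cube of side $r$ inside $(0,1)^m$ with vertex $y_0$, we have $|\psi-\phi|\le C\delta$. Therefore $|P_i\circ\psi|\le C\delta$ on that cube. These polynomials have bounded degree, so the same estimate holds on the complex ball $B(y_0,r)$.

The image of this ball under $\psi$ lies in a fixed ball. By Bézout's theorem, almost every point has at most $p^m$ preimages. The area formula, the submean inequality, and Eq. 11 give
$$r^{2m}|E|^2\le C\int_{B(y_0,r)}|\det D\psi|^2\le C\delta^{2\lambda}.$$
Thus $|E|\le C\delta^{\lambda-m/p}$. Take $p$ large enough. ∎

**Lemma 2.** *For $0<r\le1$, the set*
$$\Theta_V(r)=\Big\{x\in Q:\sup_{z\in\mathbb C^m,\ |z-x|\le r}e_V(z)>\exp(m)\,e_V(x)\Big\}$$
*has measure at most $Cr$.*

*Proof.* Let $f$ be a univariate polynomial of degree at most $N$. The inequality $|f'|>|f|/r$ can hold only if $f\ne0$, and only within distance $Nr$ of a root. Apply this on coordinate lines. Outside a subset of $Q$ of measure $Cr$,
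$$|\partial_j\partial^\nu P_i(x)|\le r^{-1}|\partial^\nu P_i(x)|\quad\text{for all }i,j,\nu.$$
At such points $|\partial^\nu P_i(x)|\le r^{-|\nu|}|P_i(x)|$. Taylor's formula gives $|P_i(z)|\le\exp(m)|P_i(x)|$ whenever $|z-x|\le r$. ∎

The next lemma is Demailly's argument [5], with a weight that makes the approximants polynomial.

**Lemma 3.** *For every $\gamma>0$ there is a real polynomial $b_V$ of degree at most $2\gamma N+2$ such that, for $x\in Q$ and $0<r\le1$,*
$$C^{-1}e_V(x)^{2\gamma}\le b_V(x)\le Cr^{-2m}\sup_{z\in\mathbb C^m,\ |z-x|\le r}e_V(z)^{2\gamma}.$$
*Its coefficients are bounded by $C$.*

*Proof.* Consider the Hilbert space of entire functions with
$$\|f\|^2=\int_{\mathbb C^m}|f|^2e_V^{-2\gamma}(1+|z|^2)^{-m-1}<\infty.$$
Since $e_V(z)\le C(1+|z|^2)^{N/2}$, its elements are polynomials of degree less than $\gamma N+1$. For an orthonormal basis $f_i$, set
$$b_V(x)=\sum_i|f_i(x)|^2=\sup_{\|f\|\le1}|f(x)|^2.$$
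On $\mathbb R^m$ this is a real polynomial of the stated degree.

The lower bound is (T4) with $\varphi=2\gamma\log e_V$. The upper bound is the submean inequality for $|f|^2$ on $B(x,r)$. Taking $r=1$ bounds $b_V$ on $Q$, and hence bounds its coefficients. ∎

*Proof of Proposition 2.* Set
$$R=1+\epsilon^{-m},\qquad r=u^{-R},\qquad \gamma=\frac{mR}{\epsilon\beta},\qquad t=(1+3\epsilon)\beta,\qquad \eta=u^{-2\gamma t}.$$
For a given $T$, let $V=\{P:P|_T=0\}$. We count the points satisfying Eq. 4 in two groups.

*Points in $\Theta_V(r)$.* There are at most $(u+1)^k$ choices of indices for $T$. Conditional on these points, the others remain independent. By Lemma 2, the probability that some $T$ has $J_1$ other sample points in $\Theta_V(r)$ is at most
$$Cu^{k+(1-R)J_1}.$$
This is $O(u^{-1})$ for $J_1=\lceil(k+1)\epsilon^m\rceil$.

*Points outside $\Theta_V(r)$.* If such a point $x$ satisfies Eq. 4, Lemma 3 gives
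$$b_V(x)\le Cu^{2mR-2\gamma(1+4\epsilon)\beta}=C\eta.$$
Round the coefficients of $b_V$ to multiples of $\eta$, obtaining $\tilde b$. For a suitable fixed $C_0$, all these points belong to
$$A=\{x\in Q:\tilde b(x)\le C_0\eta\}.$$
On $A$ we have $b_V\le C\eta$, so $e_V\le Cu^{-t}$ by Lemma 3. Since $(1+3\epsilon)(1-\epsilon)>1+\epsilon$, Lemma 1 gives $|A|\le u^{-1-\epsilon}$ for large $u$.

We next count the possible sets $A$. Since $N\le2m\beta/\epsilon$,
$$\deg\tilde b\le C_m\epsilon^{-m-2},\qquad 2\gamma t\le C_m\epsilon^{-m-1}.$$
For large $u$, each coefficient has at most $u^{2\gamma t+1}$ possible values. Thus $A$ belongs to a deterministic family of at most $u^L$ sets, each of measure at most $u^{-1-\epsilon}$, where
$$L=C_m\epsilon^{-(m^2+3m+1)}.$$
The probability that one of these sets contains $J_2$ sample points is at most $Cu^{L-\epsilon J_2}$. This is $O(u^{-1})$ for $J_2=\lceil(L+1)/\epsilon\rceil$.

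Take $J=J_1+J_2$. Since $\epsilon^mk=\epsilon^{-(m^2+3m+4)}$, we have $J\le C_m\epsilon^mk$. ∎

## D. Proof of Proposition 3

Each $\pi_c$ is a chart on a neighborhood of $c$ of fixed size. For each order, the derivatives of the chart and its inverse are bounded uniformly in $c$. The sample is $o(\rho)$-dense, so $\pi_c(Y_c)/\rho\to\Upsilon$ uniformly, and Eq. 8 applies.

**Sparsity.** There are $O(\rho^{-m})=o(u)$ centers, each with a bounded number of neighbors. A point that is not an anchor occurs in exactly one term. Pairs of anchors account for $O(\rho^{-m})$ matrix entries in total. The stated counts follow.

**Energy of smooth functions.** The value $\mathcal E(c,X)$ is the least squared RKHS norm of an interpolant. Differentiating the kernel shows that $P(y)\exp(-|y|^2/\sigma^2)$ belongs to the RKHS, with norm at most $C\|P\|$ for $P\in\mathcal P_{d+1}$. It therefore suffices to interpolate
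$$g(y)=F(\pi_c^{-1}y)\exp(|y|^2/\sigma^2)$$
by a polynomial of degree at most $d+1$ with bounded coefficients. Normalize $\|F\|_{C^{d+1}}=1$.

Let $y_1,\dots,y_D$ be the projected anchors, let $L_j$ be their Lagrange polynomials, and let $P\in\mathcal P_d$ interpolate $g$ on them. Eq. 8 applied to $g-P$ gives $\|P\|\le C$ and $|\nabla(g-P)|\le C\rho^d$. If $X\in Y_c$, then $P$ is the required polynomial.

Otherwise, put $x=\pi_c(X)$. Since $\sum_jL_j=1$, some $j$ has $|L_j(x)|\ge1/D$. The polynomial
$$\rho^dL_j(y)\Big\langle y-y_j,\frac{x-y_j}{|x-y_j|}\Big\rangle$$
has bounded coefficients and vanishes at all projected anchors. Its absolute value at $x$ is at least $\rho^d|x-y_j|/D$, while $|(g-P)(x)|\le C\rho^d|x-y_j|$. Adding a bounded multiple of it to $P$ completes the interpolation.

Thus $\mathcal E(c,X)\le C$. The weights in Eq. 7 have bounded sum, which proves the first inequality.

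**Approximate extension.** Now let $\mathbf f$ be arbitrary. Let $P_c\in\mathcal P_d$ interpolate $\mathbf f$ on $\pi_c(Y_c)$, and put $p_c=P_c\circ\pi_c$. The RKHS norm bounds the $C^{d+1}$ norm. Applying Eq. 8 to the minimal kernel interpolant minus $P_c$ gives
$$\|P_c\|^2+\rho^{-2d-2}|\mathbf f(X)-p_c(X)|^2\le C\mathcal E(c,X).\tag{12}$$

Put $E_c=\sum_{c'\sim c}\sum_{X\in Y_{c'}}\mathcal E(c,X)$. For $c'\sim c$, Eq. 12 bounds both the $C^{d+1}$ norm of $p_c-p_{c'}$ and its values on $Y_{c'}$. Eq. 8 in the chart $\pi_{c'}$ then gives, on $M\cap B(c,3\rho)$,
$$|\nabla^j(p_c-p_{c'})|\le C\rho^{d+1-j}(E_c+E_{c'})^{1/2}\qquad(0\le j\le d+1).\tag{13}$$

We join these functions by Whitney's method [20]. Choose a partition of unity $\chi_c$ on $M$, supported in the balls $B(c,3\rho)$, with $|\nabla^j\chi_c|\le C\rho^{-j}$. Let $F=\sum_c\chi_cp_c$. On $M\cap B(c,3\rho)$,
$$F=p_c+\sum_{c'\sim c}\chi_{c'}(p_{c'}-p_c).$$
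Eqs. 12 and 13 and the product rule yield
$$\|F\|_{H^{d+1}}^2\le C\rho^m\sum_cE_c\le C\mathcal R(\mathbf f).$$
Every weight in Eq. 7 is at least $1/u$, so the same equations give
$$|\mathbf f(X)-F(X)|\le C\rho^{d+1}(u\mathcal R(\mathbf f))^{1/2}\qquad(X\in\mathcal X).\tag{14}$$

**Exact extension.** Put $r=u^{-(1+s^{-1/2})/m}$ and $L=\lceil3\sqrt s\rceil\le4\sqrt s$. The probability that some sample point has $L$ others within distance $r$ is at most $Cu^{1-L/\sqrt s}\le Cu^{-2}$. Almost surely this does not occur for large $u$.

Let $\chi$ be a smooth cutoff supported in the unit ball of $\mathbb R^n$, with $\chi(0)=1$. Define
$$\psi_X(x)=\chi\Big(\frac{x-X}r\Big)\prod_{\substack{X'\in\mathcal X\\0<|X'-X|\le r}}\frac{\langle x-X',X-X'\rangle}{|X-X'|^2}.$$
Then $\psi_X|_{\mathcal X}=\mathbf 1_X$. Separation of the sample gives
$$\|\psi_X\|_{C^s}\le Cr^{-s}u^{4L/m}\le Cu^{(s+17\sqrt s)/m}.$$
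By Eq. 14, the correction $\sum_X(\mathbf f(X)-F(X))\psi_X$ has $H^s$ norm at most
$$Cu^{3/2}\rho^{d+1}u^{(s+17\sqrt s)/m}\mathcal R(\mathbf f)^{1/2}.$$
Our choice of $d$ makes the prefactor tend to zero. Adding the correction to $F$ gives an exact extension with squared $H^s$ norm at most $C\mathcal R(\mathbf f)$. ∎

## E. Proof of Proposition 4

Let $\mathcal I=\{m_0+1,\dots,m\}$. For $I\subset\mathcal I$, let $\phi_I(z)$ list the monomials that have degree below $q$ in each of $z_1,\dots,z_{m_0}$, have degree at most one in each $z_i$ with $i\in I$, and involve no other variables. Thus
$$\phi_{I\cup\{i\}}(z)=(\phi_I(z),z_i\phi_I(z))\qquad(i\in\mathcal I\setminus I).$$
Let $V_I(S)$ be the $|S|$-dimensional volume spanned by the vectors $\phi_I(z)$, $z\in S$, with $V_I(\emptyset)=1$. For $0\le j<r$, put
$$\kappa_j=\frac{1+\tau_j}{m_1-j-1},\qquad \kappa'_j=\frac1{m_1-j-1}.$$
Then $\tau_{j+1}=\tau_j+\kappa_j+\kappa'_j$.

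We use an elementary estimate. If $P$ has degree at most $p\ge1$ in each variable and has a coefficient $c\ne0$, then over the unit cube
$$\int|P|^{-\theta}\le C|c|^{-\theta}\qquad(0<\theta<1/p).\tag{15}$$
In one variable, factor $P$ and apply Hölder's inequality. In general, integrate one variable at a time, retaining the coefficient polynomial that contains $c$.

Part (ii) of the next lemma is a quantitative form of the determinant method for combining independent sets, which goes back to Edmonds [9].

**Lemma 4.** *Fix $g'>q-1$. The following hold w.h.p.*

*(i) Every $J$-point set $S\subset\mathcal Z$ satisfies $V_\emptyset(S)\ge u^{-g'J}$.*

*(ii) Let $|I|=j<r$, and let $S,T\subset\mathcal Z$ be disjoint with $1\le v=|S|+|T|\le k$. Then some $i\in\mathcal I\setminus I$ satisfies*
$$V_{I\cup\{i\}}(S\cup T)\ge u^{-\kappa'_jv}V_I(S)V_I(T).$$

*Proof.* Part (i) is trivial for $q=1$. Otherwise, choose $J$ distinct monomials from $\phi_\emptyset$. Their evaluation determinant has a coefficient equal to one, and has degree at most $q-1$ in each variable. Apply Eq. 15 with $1/g'<\theta<1/(q-1)$, then Markov's inequality and a union bound over at most $u^J$ sets.

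For (ii), fix the coordinates occurring in $\phi_I$. We may assume $V_I(S)V_I(T)>0$. By Cauchy–Binet, the evaluation matrices of $S$ and $T$ have maximal minors of absolute value at least $V_I(S)/C$ and $V_I(T)/C$.

Form a minor on $S\cup T$ from the monomials of the first minor and $z_i$ times those of the second. It is multilinear in $(z_i)_{z\in S\cup T}$. By Laplace expansion, its coefficient of $\prod_{z\in T}z_i$ is the product of the two minors, up to sign. By Eq. 15, the values of these $v$ variables for which the inequality fails have measure at most $Cu^{-\theta\kappa'_jv}$, for any $\theta<1$.

Different $i$ involve disjoint variables. Fubini's theorem and a union bound therefore bound the failure probability by
$$Cu^{v-\theta(m_1-j)\kappa'_jv}.$$
Since $(m_1-j)\kappa'_j>1$, the exponent is negative for $\theta$ close to one. ∎

The second lemma uses the maximal-volume principle [10] to find a replacement for any part of an accurate stencil.

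**Lemma 5.** *The following holds w.h.p. Let $|I|=j<r$, and let $Z\subset\mathcal Z$ have at most $k$ points. Suppose that real weights satisfy*
$$|b_z|\le u^{\tau_j},\qquad \Big|\sum_{z\in Z}b_z\phi_{\mathcal I}(z)\Big|\le1.$$
*Put $W(S)=V_I(S)\prod_{z\in S}|b_z|$. Then every nonempty $S\subset Z$ admits $T\subset Z\setminus S$ with*
$$W(T)\ge u^{-\kappa_j(|S|+|T|)}W(S).$$

*Proof.* Write $w_z=b_z\phi_I(z)$. Choose $T\subset Z\setminus S$ maximizing $W$, so that $W(T)\ge W(\emptyset)=1$. Comparing $T$ with the sets obtained by adding or exchanging one point shows that each $z\in Z\setminus S$ satisfies
$$w_z=\sum_{x\in T}c_{zx}w_x+w_z^\perp,\qquad |c_{zx}|\le1,\quad|w_z^\perp|\le1.\tag{16}$$
Comparing with the sets obtained by deleting one point gives $|w_x|\ge1$, and hence $|b_x|\ge1/C$, for $x\in T$.

Round the weights on $S\cup T$ away from zero to integers, and call the resulting vectors $\tilde w_z$. Each vector changes by at most $C$. No weight decreases in absolute value, and the weights on $T$ grow by at most a constant factor.

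Let $A$ have columns $\tilde w_z$, $z\in S$, and put
$$\Gamma=\mathrm{Id}+\sum_{x\in T}\tilde w_x\tilde w_x^\top,\qquad H=\mathrm{Id}+A^\top\Gamma^{-1}A.$$
By Eq. 16, $|\Gamma^{-1/2}w_z|\le C$ for $z\in Z\setminus S$. For $i\in\mathcal I\setminus I$, the vector $\sum_{z\in Z}z_iw_z$ consists of entries of $\sum_zb_z\phi_{\mathcal I}(z)$, so it has norm at most one. Consequently, $y^i=(z_i)_{z\in S}$ satisfies
$$(y^i)^\top Hy^i\le C\qquad(i\in\mathcal I\setminus I).\tag{17}$$

By Cauchy–Binet, $\det\Gamma$ is the sum of the squared volumes spanned by subsets of $\{\tilde w_x:x\in T\}$. Maximality of $T$ gives $\det\Gamma\le CW(T)^2$. The same expansion gives $\det(\Gamma+AA^\top)\ge W(S)^2$. If the conclusion fails, then with $v=|S|+|T|$,
$$\det H=\frac{\det(\Gamma+AA^\top)}{\det\Gamma}\ge C^{-1}u^{2\kappa_jv}.\tag{18}$$

Now fix $I$, the indices of $S$ and $T$, and the rounded weights. There are at most $Cu^{(1+\tau_j)v}$ choices. Eqs. 17 and 18 involve only the points of $S\cup T$, and $H$ does not depend on any of the vectors $y^i$. Under Eq. 18, each of the $m_1-j$ conditions in Eq. 17 confines $y^i$ to an ellipsoid of volume at most $Cu^{-\kappa_jv}$. The failure probability is therefore at most
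$$Cu^{[1+\tau_j-(m_1-j)\kappa_j]v}=Cu^{-\kappa_jv}.$$
Summing over $1\le v\le k$ proves the lemma. ∎

*Proof of Proposition 4.* Choose $a>\alpha(J)$ and $g'>q-1$ so that
$$k\tau_r<2^rJ(\tau_0-a-g').\tag{19}$$
In particular, $a<\tau_0\le\tau_{r-1}$. Choose $N$ large enough for Eq. 3 with parameters $J,a$, and for all monomials in $\phi_{\mathcal I}$. Work on the event where this instance of Eq. 3 and Lemmas 4 and 5 hold.

Suppose that $\mu=\sum_{z\in Z}a_z\delta_z$ has at most $k$ atoms, $|\mu|_\infty=1$, and $\|\mu\|_N<u^{-\tau_{r-1}}$. We construct sets $I_j\subset\mathcal I$ with $|I_j|=j$ and nonempty sets $S_j\subset Z$, and track
$$\Psi_j=V_{I_j}(S_j)\prod_{z\in S_j}u^{\tau_j}|a_z|.$$
Take $I_0=\emptyset$, and let $S_0$ consist of the $J$ atoms with largest absolute weights. Eq. 5 and Lemma 4(i) give
$$\Psi_0\ge C^{-1}u^{J(\tau_0-a-g')}.$$

At step $j<r$, the weights $b_z=u^{\tau_j}a_z$ satisfy the hypotheses of Lemma 5. Apply it to $I_j$ and $S_j$ to obtain $T$, and then apply Lemma 4(ii) to obtain $i$. Put $S_{j+1}=S_j\cup T$ and $I_{j+1}=I_j\cup\{i\}$. Since $\tau_{j+1}-\tau_j=\kappa_j+\kappa'_j$,
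$$\Psi_{j+1}\ge u^{\kappa_j|S_{j+1}|}W(S_j)W(T)\ge W(S_j)^2=\Psi_j^2.$$

Thus $\Psi_r\ge C^{-1}u^{2^rJ(\tau_0-a-g')}$. Hadamard's inequality gives $\Psi_r\le Cu^{k\tau_r}$. For large $u$, these bounds contradict Eq. 19. Hence Eq. 3 holds for $k$ points with exponent $\tau_{r-1}$. ∎
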